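# As Slow as the Sampler: Switching Rate and Noise in the Constrained Random Demodulator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The random demodulator (RD) acquires $S$ tones in a bandwidth $W$ at a low sampling rate $R$, but its bipolar modulating waveform (MW) switches at the Nyquist rate. The constrained random demodulator (CRD) lowers the switching rate to $T$, and its known uniform guarantee multiplies the sampling rate by at least $(W/T)^3$. We show that the MW need not switch faster than the converter samples. We use the standard model: integer frequencies, $R$ dividing $W$, and ideal transitions on the Nyquist grid. For a square wave with random run lengths, weighted $\ell_1$ minimization stably recovers all $S$-sparse signals with high probability once $\min(R,T)$ is of order $S\log(eS)\log(eW/S)$. When $T\gg R$ we need at most one more factor $\log(eS)$. The noise gain is $O(W/T)$. Conversely, for $S\ge3$ and $W/R\ge3$, every waveform has noise gain $\Omega(W/T)$, and attaining this order requires $\min(R,T)=\Omega(S\log(W/36S))$. Under our rate condition, with a constant depending on $\gamma$, the optimal noise gain is within a factor $1\pm\gamma$ of $W/T$ once $S$, $W/R$ and $W/T$ are large. Finally, a waveform with many more transitions than samples cannot be matched to the input spectrum on scales much coarser than $T$.**

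## I. Introduction

An analog-to-digital converter gives up resolution as its rate increases. This makes wideband signals expensive to digitize, even when they contain only a few tones. The random demodulator (RD) of Tropp et al. [1] exploits such sparsity. It multiplies the input by a random $\pm1$ modulating waveform (MW), integrates the product, and samples the result slowly. Every signal with $S$ tones in a bandwidth $W$ can then be recovered from $O(S\log^6W)$ samples.

The RD still has one component that runs at the Nyquist rate, namely the MW. Harms, Bajwa and Calderbank [2], [3] proposed a run-length limited (RLL) waveform, which holds each polarity for at least $d+1$ Nyquist periods. Their constrained random demodulator (CRD) has switching rate $T=W/(d+1)$. They proved the restricted isometry property (RIP) when the spectrum of the MW is sufficiently flat and
$$R\ge C\ell^3S\log^6W,$$
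where $\ell$ is the dependence distance of the waveform. A stationary RLL waveform has $\ell\ge d+1$, so this bound is of no use for switching rates below $W^{2/3}$. Their simulations in [3] support a bandwidth increase of about 20%.

Their work leaves the main design question open. How slowly can the MW switch, and what does slow switching cost?

### A. Our Contributions

We answer this question in the discrete multitone model of [1], [2], up to logarithms of $S$ in the rates and with an asymptotically sharp constant in the noise.

Our first contribution is a recovery guarantee in which the run length does not multiply the sampling rate (Theorem 1). For a square wave with independent random run lengths, it allows
$$T=R=O\big(S\log(eS)\log(eW/S)\big).$$
At fixed sparsity, the bandwidth that can be acquired is therefore exponential in the switching rate. The price is an amplification of the noise energy by a factor of order $W/T$.

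Our second contribution is a converse for every RLL waveform and every decoder (Theorem 2). If $S\ge3$ and $W/R\ge3$, a noise gain of order $W/T$ is unavoidable, and attaining it forces both rates to be at least of order $S\log(W/36S)$. When the rate condition of Theorem 1 holds and $S$, $W/R$ and $W/T$ are large, the two noise bounds have the same leading constant. Each halving of the switching rate then costs 3 dB.

Our third contribution concerns the knowledge-enhanced CRD of [2], in which the spectrum of the MW is matched to the input. When transitions far outnumber samples, we show that their number alone determines the spectrum on scales much coarser than $T$ (Theorem 3).

We close this discussion with related work. For independent Nyquist-rate signs, the RD has the RIP at rate $O(S\log^2S\log^2W)$ [4], [5]. For unconstrained random time samples, Burstein, Iosevich and Krause [6] recently improved the bound of [7] to $O(S\log(eS)\log(eW/S))$. Theorem 1 reaches that rate with a slow mixer and a uniform clock. Our Lemma 4 adapts their entropic descent argument to rows that are neither isotropic nor identically distributed. The idea of spending one entropy budget across all amplitude levels is theirs. Anisotropic bounded rows were studied in [8], and the splitting of rows into residue classes appears in [3]. Spectrum matching was developed independently under the name *rakeness* [9].

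## II. The Random Demodulator Architecture

We use the matrix model of [1]. Let $W=RL$ with integers $R\ge2$ and $L\ge1$. Frequencies are integers modulo $W$, and $\theta_\omega=2\pi\omega/W$. An amplitude vector $\alpha\in\mathbb C^W$ produces the Nyquist-rate signal
$$x_n=(F\alpha)_n=W^{-1/2}\sum_\omega\alpha_\omega e^{-i\theta_\omega n}.$$
Given a modulating sequence $\varepsilon\in\{\pm1\}^W$, the demodulator returns
$$(\Phi\alpha)_r=\sum_{n\in I_r}\varepsilon_nx_n,\qquad I_r=\{rL,\dots,(r+1)L-1\},\quad 0\le r<R.$$
We call $I_r$ a *window*.

A *transition* is an index $t$ with $\varepsilon_t\ne\varepsilon_{t-1}$. It is *interior* if $t-1$ and $t$ lie in the same window. Put $m=d+1$ and assume $m\le W/2$. The sequence has *switching rate* $T=W/m$ if any two transitions are at least $m$ apart. Its number $N$ of transitions is then at most $T+1$.

We measure stability by the *noise gain*
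$$\kappa=\sup\big\{\|\alpha\|_2^2/\|\Phi\alpha\|_2^2:\ 0<\|\alpha\|_0\le2S\big\}.$$
For $S$-sparse inputs and sample errors of norm at most $\eta$, the worst-case error of the best decoder lies between $\eta\sqrt\kappa$ and $2\eta\sqrt\kappa$. A matrix with a small RIP constant has $\kappa\approx1$. Since $\Phi\Phi^*=LI$ for every sequence, white input noise reaches the output at the same level for all waveforms. Thus $\kappa$ compares waveforms at equal noise levels.

One identity explains most of what follows. If $x_n=G_{n+1}-G_n$, summation by parts gives
$$(\Phi\alpha)_r=\sum_{rL<t<(r+1)L}(\varepsilon_{t-1}-\varepsilon_t)G_t+\varepsilon_{(r+1)L-1}G_{(r+1)L}-\varepsilon_{rL}G_{rL}.\tag{1}$$
The demodulator samples the antiderivative of its input at the transitions and at the window edges. The antiderivative is as sparse as the input, so few transitions should be needed. Its high frequencies are attenuated, which is the source of the noise gain.

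## III. Constrained Random Demodulator with Slow Switching

Fix $\gamma\in(0,1]$ and put $g=\lceil\gamma m\rceil$. The *jittered square wave* is the stationary sequence whose runs alternate in sign and have independent lengths, uniform on $\{m,\dots,m+g\}$. It is a Markov-generated $(d,d+g)$ RLL sequence with mean run length $\mu=m+g/2$.

Its spectrum is far from flat, so we weight the decoder. Let $m_*=\min(m,L)$ and
$$v(\theta)=\frac1{m_*^{-2}+4\sin^2(\theta/2)},\qquad w_\omega^2=\frac{v(\theta_\omega)}m\ \ge\ \frac1{5m}.\tag{2}$$
We write $w\alpha$ for the entrywise product, and $\sigma_S(b)$ for the $\ell_1$ distance from $b$ to the set of $S$-sparse vectors.

**Theorem 1** (Recovery with slow switching)**.** *For each $\gamma\in(0,1]$ there is a constant $C\ge1$ with the following property. Let $\Phi$ use the jittered square wave, let $1\le S\le W$, and suppose that*
$$\min(R,T)\ \ge\ C\,S\log(eS)\log(eW/S)\cdot\min\{\lceil T/R\rceil,\ \log(eS)\}.\tag{3}$$
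*Then both statements below hold with probability at least $1-W^{-1}$.*

*(a) Every $2S$-sparse $\alpha$ satisfies $\|w\alpha\|_2^2\le C\|\Phi\alpha\|_2^2$, so $\kappa\le5CW/T$. If $m\ge100\gamma^{-2}$, then $\kappa\le(1+\gamma)W/T$.*

*(b) For every $\alpha\in\mathbb C^W$ and every $y$ with $\|y-\Phi\alpha\|_2\le\eta$, each minimizer $\hat\alpha$ of $\|wz\|_1$ subject to $\|\Phi z-y\|_2\le\eta$ satisfies*
$$\|w(\hat\alpha-\alpha)\|_2\le C\eta+S^{-1/2}\sigma_S(w\alpha).$$

In particular, all $S$-sparse signals are recovered exactly from noiseless samples. The proof is in Appendix A. The next theorem, proved in Appendix B, shows that no other waveform does much better.

**Theorem 2** (Limits for every waveform)**.** *Consider any sequence with switching rate $T=W/m$ and $N$ transitions. Suppose that $M=\min(S,L)\ge2$ and $\kappa<\infty$. Then*
$$\kappa\ \ge\ \frac WN\Big(1-\frac2M\Big)\cos^2\frac{\pi}{2m+2}\tag{4}$$
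*and*
$$\min(R,N)\ \ge\ \frac{\lfloor S/2\rfloor\,\log\big(W/(36S)\big)}{4\log\big(1+14\sqrt{\kappa N/W}\big)}.\tag{5}$$

Condition (3) implies $T\ge S$. Combining (4) with $N\le T+1$ and Theorem 1(a) gives the optimal noise gain.

**Corollary 1.** *Assume (3) and $\min(S,L,m)\ge100\gamma^{-2}$. The least noise gain among all sequences with switching rate $T$ lies between $(1-\gamma)W/T$ and $(1+\gamma)W/T$.*

For $M\ge3$, inequality (4) forces the RIP constant of order $2S$ to be at least $1-O(T/W)$. A small RIP constant, which is the route taken in [2], is therefore unavailable for slow waveforms. Inequality (5) shows that faster sampling cannot make up for too few transitions.

We now consider two example sequences. The first is the jittered square wave with $m=L$. It has at most one transition per window, and (3) becomes $R\ge CS\log(eS)\log(eW/S)$. By (5), when $S\ge3$ and $W/S$ is large, both rates are within a factor $O(\log S)$ of the least possible at this noise gain.

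The second is the repetition-coded sequence of [2], whose transitions occur only at multiples of $m$. Suppose that $m$ divides $W$ and $m,L\ge2$. The nonconstant function
$$G_n=(1-e^{2\pi in/m})(1-e^{2\pi in/L})$$
vanishes at all transitions and all window edges. By (1), $\Phi$ annihilates a nonzero signal with at most four tones, so $\kappa=\infty$ for $S\ge2$. Transitions may be rare, but they cannot all come from such a coarse clock.

## IV. Knowledge-Enhanced CRD

Let $E_\omega=\|\Phi e_\omega\|_2^2$ be the energy captured from a unit tone. Every sequence has $\sum_\omega E_\omega=W$. Knowledge enhancement [2], [9] seeks to move this energy toward the likely tones. For slow waveforms there is little freedom to do so.

**Theorem 3** (Rigidity of the spectrum)**.** *Consider any sequence with switching rate $T$ and $N$ transitions. For every band $\mathcal B$ of $B\le W$ consecutive frequencies,*
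$$\Bigg|\Big(\frac WB\sum_{\omega\in\mathcal B}E_\omega\sin^2\frac{\theta_\omega}2\Big)^{1/2}-\sqrt N\Bigg|\ \le\ \frac TB\sqrt N+2\sqrt R .$$

*Proof.* Apply (1) with $G_n=e^{-i\theta_\omega n}$. It shows that
$$\sqrt W\,|\sin(\theta_\omega/2)|\,|\Phi_{r\omega}|=\Big|\sum_tc_te^{-i\theta_\omega t}+\zeta_{r\omega}\Big|,$$
where $t$ ranges over the interior transitions of $I_r$, $c_t=\pm1$, and $|\zeta_{r\omega}|\le1$.

The points $t/W$ from one window are $1/T$-separated modulo 1. For such points, the Montgomery–Vaughan inequality [10] states that
$$\Big|\sum_{t\ne t'}\frac{u_t\bar u_{t'}}{\sin(\pi(t-t')/W)}\Big|\le T\sum_t|u_t|^2$$
for all complex $u_t$. Expand $\sum_{\omega\in\mathcal B}|\sum_tc_te^{-i\theta_\omega t}|^2$ and sum the geometric series. The off-diagonal part is a difference of two forms of this type, each with $|u_t|=1$ and a factor of modulus $1/2$. Summing over windows gives $N'(B+\vartheta T)$, where $|\vartheta|\le1$ and $N'$ counts the interior transitions.

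The theorem now follows from the triangle inequality, the bound $|\sqrt{1+s}-1|\le|s|$ for $s\ge-1$, and $0\le N-N'\le R$. ∎

If $R\ll N$ and $T\ll B$, the average of $E_\omega\sin^2(\theta_\omega/2)$ over every band is thus $(1+o(1))N/W$, wherever the transitions are placed. The experiments of [2] have $T=W/2$ and lie outside this regime.

Theorem 3 also justifies the weights (2). If $R\le T\le B$, then $w_\omega^{-2}=m^{-1}+4m\sin^2(\theta_\omega/2)$. The average of $E_\omega/w_\omega^2$ over $\mathcal B$ is then at most $1+16(\sqrt N+\sqrt R)^2/T<95$ for every waveform. Under (3), the jittered square wave has $E_\omega/w_\omega^2\ge1/C$ at all frequencies. It comes within a constant of the ceiling on all such bands at once, without any knowledge of the input.

## V. Conclusion

In the discrete multitone model, the switching rate of a demodulator can be brought down to its sampling rate, and both can be nearly proportional to the sparsity. The cost is a noise gain of order $W/T$, with a sharp constant under the hypotheses of Corollary 1.

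Two questions remain. The sufficient and necessary rates differ by a factor $\log S$, or by at most $\log^2S$ when $T\gg R$. Also, like the matrix model of [2], our model assumes ideal transitions at known points of the Nyquist grid. We have not analyzed finite rise times or timing errors.

## Appendix A: Proof of Theorem 1

Constants $C,c>0$ depend only on $\gamma$ and may change from line to line. Integrals are over $[-\pi,\pi]$ with respect to $d\theta/2\pi$. We first bound the expected energy of the samples from below. We then show that the actual energy is nearly as large for all signals at once.

### A. The Waveform

Let $U$ be a run length, and let $V_n\ge1$ be the time from $n$ to the start of the next run. Then $\xi_n=(\varepsilon_n,V_n)$ is a Markov chain with stationary law $\pi_0(\pm1,k)=\mathbb P(U\ge k)/(2\mu)$. Let $F_\varepsilon(\theta)=\sum_t\mathbb E[\varepsilon_0\varepsilon_t]e^{-i\theta t}$ be the power spectrum.

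**Lemma 1.** *(i) There is an $n_0\le Cm$ such that, for every initial state and all integers $j\ge0$ and $n\ge jn_0$, the law of $\xi_n$ dominates $(1-(83/84)^j)\pi_0$.*

*(ii) For all $\theta$,*
$$\mu F_\varepsilon(\theta)\ge1-\frac6{\gamma m},\qquad \mu F_\varepsilon(\theta)\ge\frac{\gamma^2/40}{m^{-2}+4\sin^2(\theta/2)}.$$

*Proof.* (i) The variance $\tau^2=g(g+2)/12$ of $U$ lies between $\gamma^2m^2/12$ and $\mu^2/4$. Put $j_0=\lceil4\mu^2/\tau^2\rceil$ and $n_0=\lceil(j_0+5)\mu\rceil\le Cm$.

For $j_0\le j\le j_0+7$, a sum $\Sigma_j$ of $j$ run lengths has variance in $[4\mu^2,6\mu^2]$. Its kurtosis is at most 3, because $U$ has negative fourth cumulant. The Paley–Zygmund and Chebyshev inequalities give
$$\mathbb P\big(\mu\le|\Sigma_j-j\mu|\le10\mu\big)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.$$
This range contains at most $21\mu$ integers. The law of $\Sigma_j$ is symmetric and log-concave, so its mass function does not increase away from $j\mu$. Hence $\mathbb P(\Sigma_j=t)\ge1/(168\mu)$ for every integer $t$ with $|t-j\mu|\le\mu$.

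New runs start at the times $V_0+\Sigma_j$, with sign determined by the parity of $j$. If $n_0-2\mu<t\le n_0$, then $(t-V_0)/\mu\in[j_0+1,j_0+6]$, and there are integers $j$ of both parities within distance 1 of this number. So a run of either prescribed sign starts at $t$ with probability at least $1/(168\mu)$. Summing over the starting time of the run that contains $n_0$ gives
$$\mathbb P\big(\xi_{n_0}=(\pm1,k)\big)\ge\frac{\mathbb P(U\ge k)}{168\mu}=\frac{\pi_0(\pm1,k)}{84}.$$
Iterating this Doeblin bound proves (i).

(ii) By (i), $F_\varepsilon$ is continuous, so we may take $0<|\theta|\le\pi$. Put $s=|\sin(\theta/2)|$, $k=g+1\ge\gamma m$ and $\varphi=\mathbb Ee^{i\theta U}$. The sequence $(\varepsilon_n-\varepsilon_{n-1})/2$ has autocorrelation $\mu^{-1}\sum_{j\ge0}(-1)^j\mathbb P(\Sigma_j=|t|)$. Abel summation gives the classical formula (see [11])
$$\mu F_\varepsilon(\theta)=\frac{1-|\varphi|^2}{s^2|1+\varphi|^2}.$$
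We have $|\varphi|\le1/(ks)$, which is at most $2^{-1/2}$ when $|\theta|\ge\pi/k$. When $|\theta|\le\pi/k$, an independent copy $U'$ gives
$$1-|\varphi|^2=2\,\mathbb E\sin^2\frac{(U-U')\theta}2\ge\frac{(k^2-1)\theta^2}{3\pi^2}\ge\frac{k^2s^2}{\pi^2}.$$
Therefore
$$\mu F_\varepsilon(\theta)\ge\min\{1/(8s^2),\ k^2/40\},\tag{6}$$
which implies the second bound.

The first bound is trivial for $k\le6$. For $k\ge7$ and $s^2\le1/8$ it follows from (6). For $s^2>1/8$ we have $\mu F_\varepsilon\ge(1-|\varphi|)/(1+|\varphi|)\ge1-2|\varphi|\ge1-6/k$. ∎

### B. Expected Energy and Size of the Entries

Put $R_*=\min(R,T)$. We select rows of $\Phi$ to form a matrix $\Psi$, which is used only in the analysis.

If $L\ge m$, call each window a *frame* and let $\Psi=\Phi$.

If $L<m$, group the windows into consecutive frames of $n_f=\lfloor m/L\rfloor$ windows, the last possibly incomplete. A frame contains at most one interior transition. Take two rows from each frame:

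- the row whose window contains an interior transition, if there is one;
- the row at an independently and uniformly chosen position among the $n_f$, if that window exists and has no interior transition.

Missing rows are replaced by zero.

In both cases $\|\Phi\alpha\|_2\ge\|\Psi\alpha\|_2$. There are at most $3R_*$ frames, and each complete frame has length at least $m/2$. The rows of $\Psi$ form at most two *families*, each with one row per frame.

**Lemma 2.** *There is a $c_1=c_1(\gamma)>0$ such that, for all $\alpha$,*
$$\mathbb E\|\Psi\alpha\|_2^2\ge\frac1\mu\Big(1-\frac6{\gamma m}\Big)\|\alpha\|_2^2,\qquad\mathbb E\|\Psi\alpha\|_2^2\ge c_1\|w\alpha\|_2^2.$$

*Proof.* Let $x=F\alpha$ and $\hat x_r(\theta)=\sum_{n\in I_r}x_ne^{-i\theta n}$. Let $\mathcal E_r$ be the expected contribution of window $r$ to $\|\Psi\alpha\|_2^2$. We claim that
$$\mathcal E_r\ge\frac1\mu\Big(1-\frac6{\gamma m}\Big)\sum_{n\in I_r}|x_n|^2,\qquad\mathcal E_r\ge\frac cm\int v|\hat x_r|^2.\tag{7}$$
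If $L\ge m$, then $\mathcal E_r=\int F_\varepsilon|\hat x_r|^2$, and Lemma 1(ii) gives (7).

If $L<m$, index the window by $0,\dots,L-1$. For $0\le t\le L$ put $H_t=\sum_{n<t}x_n-\sum_{n\ge t}x_n$, with both sums inside the window. Transitions at its interior positions are disjoint events of probability $1/\mu$ each. Thus
$$\mu\mathcal E_r=\sum_{t=1}^{L-1}|H_t|^2+\nu|H_0|^2,\qquad\nu=\frac{\mu-L+1}{n_f}\ge\frac{L(\mu-L+1)}m\ge\max\Big\{1,\frac{\gamma L}2\Big\}.$$
Now $2x_t=H_{t+1}-H_t$ and $H_L=-H_0$. This gives $\sum_t|x_t|^2\le\sum_{t=0}^{L-1}|H_t|^2$, and hence the first part of (7). It also gives
$$2\hat x_r(\theta)=(e^{i\theta}-1)\sum_{t=1}^{L-1}H_te^{-i\theta t}-H_0\big(1+e^{-i\theta(L-1)}\big).$$
Since $v|e^{i\theta}-1|^2\le1$ and $\int v\le L/2$, we obtain $\int v|\hat x_r|^2\le\sum_{t=1}^{L-1}|H_t|^2+L|H_0|^2$. This completes (7).

Summing (7) over $r$ proves the first assertion. For the second, it suffices to show
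$$\sum_r\int v|\hat x_r|^2\ge\frac Q7,\qquad Q=\sum_\omega v(\theta_\omega)|\alpha_\omega|^2=m\|w\alpha\|_2^2.\tag{8}$$
Let $z$ be the $W$-periodic signal with amplitudes $v(\theta_\omega)\alpha_\omega$, and write $\nabla z_n=z_{n+1}-z_n$. Over one period,
$$Q=\langle x,z\rangle=m_*^{-2}\|z\|_2^2+\|\nabla z\|_2^2.$$
For $r,n\in\mathbb Z$ put $\chi_r(n)=(1-\operatorname{dist}(n,I_r)/m_*)_+$. Since $m_*\le L$, we have $\sum_r\chi_r^2\le3$ and $\sum_r|\nabla\chi_r|^2\le2m_*^{-2}$ pointwise. Define
$$Q_r=\sum_{n\in\mathbb Z}\big(m_*^{-2}|\chi_rz|^2+|\nabla(\chi_rz)|^2\big)(n).$$
The product rule and periodicity give $\sum_{r=0}^{R-1}Q_r\le7Q$. As $\chi_r=1$ on $I_r$, Parseval's identity and Cauchy–Schwarz give
$$\Big|\sum_{n\in I_r}x_n\bar z_n\Big|^2\le Q_r\int v|\hat x_r|^2.$$
A second use of Cauchy–Schwarz yields $Q^2\le7Q\sum_r\int v|\hat x_r|^2$, which is (8). ∎

Let $X=\sqrt{R_*}\,\Psi\operatorname{diag}(w)^{-1}$ and $J=\lceil T/R\rceil=\lceil L/m_*\rceil$.

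**Lemma 3.** *Every entry of $X$ satisfies $|X_{r\omega}|^2\le34J$ and $\mathbb E\exp(2|X_{r\omega}|^2/C_1)\le2$, for some $C_1=C_1(\gamma)$.*

*Proof.* An entry is either zero or equal to
$$\Big(\frac{m_*}{Lv(\theta_\omega)}\Big)^{1/2}\sum_{n\in I}\varepsilon_ne^{-i\theta_\omega n}$$
for a window $I$. Cut $I$ into $J$ intervals of length $m_*$, the last possibly shorter. Let $Z_j$ be the sum over the $j$th interval, divided by $v(\theta_\omega)^{1/2}$.

Each interval meets at most two runs, so its sum has modulus at most $\min\{m_*,2/|\sin(\theta_\omega/2)|\}$. Hence $|Z_j|^2\le17$, and
$$|X_{r\omega}|^2\le\frac2J\Big|\sum_jZ_j\Big|^2\le34J.$$
This proves both claims if $J=1$.

If $J>1$, then $m_*=m$ and the window $I$ is deterministic. Let $\mathcal F_i$ be generated by the chain up to the end of interval $i$, with $\mathcal F_0$ trivial. Since $\mathbb EZ_j=0$, Lemma 1(i) gives $|\mathbb E[Z_j\mid\mathcal F_i]|\le Ce^{-c(j-i)}$ for $j>i$. The Doob martingale of $\sum_jZ_j$ therefore has increments bounded by $C$. Azuma's inequality, applied to real and imaginary parts, gives $\mathbb P(|X_{r\omega}|>t)\le4e^{-ct^2}$. The exponential moment follows. ∎

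### C. Independent Rows

The next lemma follows the entropic descent method of [6]. We give a full proof because the rows we need are not covered by the statements there.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent random vectors in $[-1,1]^D$. Let $1\le S\le D$, let $\delta,q\in(0,\frac12]$, and put $\Delta=qn+\log(1/q)\log(6D/S)$. For $h\ge0$, with probability at least $1-e^{-h}$,*
$$\sum_r\langle Y_r,b\rangle^2\ge(1-\delta)\sum_r\mathbb E\langle Y_r,b\rangle^2-C_0\delta^{-3}(\Delta+h)$$
*for all $b\in\mathbb R^D$ with $\|b\|_1\le1$ and $\|b\|_2^2\le1/S$. Here $C_0$ is absolute.*

*Proof.* Write $u_r=\langle Y_r,b\rangle$, and let $\sigma_r$ be independent fair signs. We first fix the $Y_r$ and bound
$$Z(Y,\sigma)=\sup_b\sum_r(\sigma_r-\delta/2)u_r^2\ \ge0.$$

*Step 1: approximation.* Represent $b$ as the mean of a law $p$ on the $2D$ vectors $\pm e_i$. To do so, put mass $|b_i|$ on $\operatorname{sgn}(b_i)e_i$ and spread the remaining mass uniformly. For the uniform law $p'$, Jensen's inequality gives
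$$\mathrm{KL}(p\|p')\le\log(2D\|p\|_2^2)\le\log(6D/S).$$

Process the levels $j=1,2,\dots$ in order, with $\lambda_j=2^{-j}$. Let $u_r'$ be the mean of $\langle Y_r,e\rangle$ under the current law $p'$. While some $r$ has $|u_r-u_r'|>\lambda_j$, multiply $p'(e)$ by $\exp(\pm\lambda_j\langle Y_r,e\rangle)$ and renormalize, using the sign of $u_r-u_r'$. By Hoeffding's lemma, each update lowers $\mathrm{KL}(p\|p')$ by at least $\lambda_j^2/2$. If level $j$ makes $M_j$ updates, then
$$\sum_j4^{-j}M_j\le2\log(6D/S).$$
At the end of level $j$ we have values $u_r^j$ with $|u_r-u_r^j|\le\lambda_j$ for all $r$.

These values are determined by the *record* of level $j$, which lists the number of updates for each row, each sign and each level up to $j$. Give a record the weight
$$e^{-\Gamma_j}=(1-q)^{2nj}q^{M_1+\dots+M_j}.$$
The weights of all records of level $j$ sum to at most 1. Since $\Gamma_j\le4qnj+(M_1+\dots+M_j)\log(1/q)$, the records of any $b$ satisfy
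$$\sum_j4^{-j}\Gamma_j\le3\Delta.\tag{9}$$

*Step 2: decomposition.* Put $\zeta=\delta/48$ and $t_j=2^{-j}/\zeta$, and let
$$f_j(u)=\min(u^2,t_{j-1}^2)-\min(u^2,t_j^2).$$
Then $\sum_{j\ge1}f_j(u)=u^2$ for $|u|\le1$. The function $f_j$ takes values in $[0,3t_j^2]$, is $4t_j$-Lipschitz, and vanishes for $|u|\le t_j$. Hence
$$\sum_j|f_j(u_r)-f_j(u_r^j)|\le\sum_{j:\,t_j<2|u_r|}4\zeta t_j^2\le22\zeta u_r^2,$$
and so
$$(\sigma_r-\delta/2)u_r^2\le\sum_j(\sigma_r-\zeta)f_j(u_r^j).\tag{10}$$

*Step 3: union bound.* For a fixed record of level $j$, the inequality $\cosh s\le e^{s^2/2}$ gives
$$\mathbb E_\sigma\exp\Big(\frac{2\zeta}{3t_j^2}\sum_r(\sigma_r-\zeta)f_j(u_r^j)\Big)\le1.$$
By Markov's inequality, with probability at least $1-e^{-h}$, all records of all levels satisfy
$$\sum_r(\sigma_r-\zeta)f_j(u_r^j)\le\tfrac32\zeta^{-3}4^{-j}(\Gamma_j+j+h).$$
With (9), (10) and $\Delta\ge1$, this gives $\mathbb P_\sigma(Z>a(\Delta+h))\le e^{-h}$ for every $h\ge0$, where $a$ is an absolute multiple of $\delta^{-3}$. Integrating, we get $\mathbb E_\sigma e^{Z/(2a)}\le2e^{\Delta/2}$.

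*Step 4: symmetrization.* Let $V=\sup_b\sum_r[(1-\delta)\mathbb Eu_r^2-u_r^2]$. Take an independent copy $\tilde Y$, with values $\tilde u_r$, and note that
$$(1-\delta)\tilde u_r^2-u_r^2=(1-\tfrac\delta2)(\tilde u_r^2-u_r^2)-\tfrac\delta2(\tilde u_r^2+u_r^2).$$
Apply Jensen's inequality, exchange $Y_r$ with $\tilde Y_r$ when $\sigma_r=-1$, and use Cauchy–Schwarz. This gives
$$\mathbb Ee^{V/(4a)}\le\mathbb E\exp\frac{Z(\tilde Y,\sigma)+Z(Y,-\sigma)}{4a}\le2e^{\Delta/2}.$$
Markov's inequality completes the proof. ∎

### D. Completion of the Proof

Put $\delta=\gamma/80$, and let $q\in(0,\frac12]$ be chosen later. In the next two steps, $b$ ranges over the vectors in $\mathbb C^W$ with $\|b\|_1\le1$ and $\|b\|_2^2\le1/S$.

*Removing the dependence.* Split each family of rows of $X$ into classes according to the frame index modulo $A$. By Lemma 1(i), we can choose $A\le C$ with the following property. Given the earlier frames of a class, the law of the chain on its next frame dominates $1-\delta$ times the stationary law.

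The frames of a class can therefore be generated in order as follows. With probability $1-\delta$, decided by an independent coin, use a fresh stationary copy. Otherwise use the residual law. Let $Y_r$ equal the row $X_r$ in the first case and zero in the second. Within the class, the $Y_r$ are independent and satisfy the bounds of Lemma 3. Moreover,
$$|X_rb|\ge|Y_rb|,\qquad\mathbb E|Y_rb|^2=(1-\delta)\mathbb E|X_rb|^2.$$

*Truncation.* Write $Y=Y'+Y''$, where $Y''$ holds the entries of squared modulus above $C_1\log(1/q)$. The entries of $Y'$ have squared modulus at most $CK$, where $K=\min\{J,\log(1/q)\}$. Lemma 3 gives
$$\mathbb E\exp(|Y''_{r\omega}|^2/C_1)\le1+2q.$$
By independence, with probability at least $1-W^{-5}$, every column of $Y''$ has squared norm at most $C(qR_*+\log W)$. The same bound then holds for $\|Y''b\|_2^2$, and it also holds for $\mathbb E\|Y''b\|_2^2$.

After rescaling $Y'$, apply Lemma 4 to the real and imaginary parts of $Y'b$. Use $D=2W$, the vector $(\operatorname{Re}b,\operatorname{Im}b)/\sqrt2$, and $h=5\log W$. To pass between $Y$ and $Y'$, use
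$$|s+t|^2\ge(1-\delta)|s|^2-\delta^{-1}|t|^2,$$
once for the sample and once for its expectation. Now sum over the at most $2\min(A,W)$ nonempty classes. With probability at least $1-6W^{-4}\ge1-W^{-1}$, every $b$ satisfies
$$\|Xb\|_2^2\ge(1-\delta)^4\,\mathbb E\|Xb\|_2^2-CK\big(qR_*+\log(1/q)\log(eW/S)+\log W\big).$$

By homogeneity, every $\alpha\in\mathbb C^W$ then satisfies
$$\|\Phi\alpha\|_2^2\ge\Big(1-\frac\gamma{20}\Big)\mathbb E\|\Psi\alpha\|_2^2-\beta\max\Big\{\|w\alpha\|_2^2,\frac{\|w\alpha\|_1^2}S\Big\},\tag{11}$$
where
$$\beta=CSK\Big(q+\frac{\log(1/q)\log(eW/S)+\log W}{R_*}\Big).$$
Take $q=q_0/S^2$. Then $SKq\le C\sqrt{q_0}$, and also $\log W\le\log(eS)\log(eW/S)$. Choosing first $q_0$ small and then the constant in (3) large makes $\beta\le c_1\gamma/40$.

*Part (a).* For $2S$-sparse $\alpha$, the maximum in (11) is at most $2\|w\alpha\|_2^2$. By Lemma 2,
$$\|\Phi\alpha\|_2^2\ge(1-\gamma/10)\,\mathbb E\|\Psi\alpha\|_2^2\ge0.9c_1\|w\alpha\|_2^2.$$
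If $m\ge100\gamma^{-2}$, the first bound of Lemma 2 gives
$$\kappa\le\frac\mu{(1-0.1\gamma)(1-0.06\gamma)}\le\frac{1+0.505\gamma}{1-0.16\gamma}\,m\le(1+\gamma)m.$$

*Part (b).* By (11) and Lemma 2, every $z\in\mathbb C^W$ satisfies
$$\|wz\|_2\le C\|\Phi z\|_2+\frac{\|wz\|_1}{6\sqrt S}.$$
Take $z=\hat\alpha-\alpha$. Feasibility gives $\|\Phi z\|_2\le2\eta$. Minimality gives $\|wz\|_1\le2\sqrt S\|wz\|_2+2\sigma_S(w\alpha)$. Substituting these bounds and rearranging proves (b). ∎

## Appendix B: Proof of Theorem 2

Both parts use inputs $x_n=G_{n+1}-G_n$, where $G$ is $W$-periodic and vanishes at the multiples of $L$. The edge terms in (1) then disappear.

*Proof of (4).* Let
$$k_n=\Big|\frac1M\sum_{j=0}^{M-1}e^{2\pi ijn/L}\Big|^2,\qquad h_n=1-k_n,\qquad G_n=h_ne^{-i\theta_\omega n}.$$
Then $0\le h_n\le1$, the mean of $k_n$ is $1/M$, and $x$ has at most $2M-1\le2S$ tones. Hence $\|x\|_2^2\le\kappa\|\Phi\alpha\|_2^2$ for every $\omega$.

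Let $u\in\mathbb R^m$ be the unit vector proportional to $\big((-1)^j\sin\frac{\pi j}{m+1}\big)_{j=1}^m$. Choose $\omega$ at random with probability $W^{-1}|\sum_ju_je^{i\theta_\omega j}|^2$. Then $\mathbb Ee^{i\theta_\omega t}$ is the cyclic autocorrelation of $u$. It vanishes for $m\le|t|\le W/2$. At $t=1$ it equals $-\rho$, where $\rho=\cos\frac\pi{m+1}\ge0$.

Two transitions in one window are between $m$ and $W/2$ apart. The cross terms from (1) therefore have mean zero, and $\mathbb E\|\Phi\alpha\|_2^2\le4N$. On the other hand,
$$\mathbb E|x_n|^2=h_n^2+h_{n+1}^2+2\rho h_nh_{n+1}\ge(2+2\rho)(1-k_n-k_{n+1}).$$
Summing over $n$ gives $4\kappa N\ge(2+2\rho)W(1-2/M)$, which is (4).

*Proof of (5).* We may assume $W>36S$. Let $\psi_\omega$ be the amplitude vector of the input obtained from
$$G_n=W^{-1/2}(1-e^{-2\pi in/L})e^{-i\theta_\omega n}.$$
It is supported on $\{\omega,\omega+R\}$, and $\|\psi_\omega\|_2^2\ge4\sin^2(\theta_\omega/2)$.

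By (1), $\Phi\psi_\omega$ vanishes on windows without interior transitions. All these images therefore lie in one subspace of real dimension at most $2\min(R,N)$. By Parseval's identity, the average of $\|\Phi\psi_\omega\|_2^2$ over $\omega$ is at most $16N/W$.

At least $W/3$ frequencies have $\|\psi_\omega\|_2^2\ge2$, and at most $W/6$ have $\|\Phi\psi_\omega\|_2^2>96N/W$. Each support meets at most two others. So we can select at least $W/18$ vectors $\psi_\omega$ with disjoint supports, each satisfying $\|\psi_\omega\|_2^2\ge2$ and $\|\Phi\psi_\omega\|_2^2\le96N/W$.

Put $s=\lfloor S/2\rfloor$. By [12, Lemma 10.12], a set of size $n>s$ has at least $(n/(4s))^{s/2}$ subsets of size $s$ whose pairwise intersections have size below $s/2$. We obtain at least $(W/(36S))^{s/2}$ such subsets of the selected vectors. Averaging over signs shows that each subset has a signed sum $\alpha$ with $\|\Phi\alpha\|_2^2\le96sN/W$.

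These sums are $S$-sparse, and their pairwise distances are at least $\sqrt{2s}$. Their images are thus $\sqrt{2s/\kappa}$-separated in a ball of radius $\sqrt{96sN/W}$. Comparing volumes gives
$$\Big(\frac W{36S}\Big)^{s/2}\le\Big(1+14\sqrt{\kappa N/W}\Big)^{2\min(R,N)},$$
which is (5). ∎
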